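# A Horizon-Free Sensing Penalty for Over-the-Air Federated Learning With Stationary Constant-Rate Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*— In *over-the-air federated learning (OTA-FL)* with *integrated sensing, communication and computation (ISCC)*, devices collect samples while they train, so the objective changes in every round. Recent non-convex analyses charge this change with a term of order $\ln T$ in the sum of squared gradient norms over $T$ rounds. We remove this growth without changing the algorithm, for smooth nonnegative losses and independent, stationary samples whose gradients deviate from their means by at most $\sigma$. With $q$ model parameters and $D$ new samples per round, the sensing penalty is $O(\sigma^2(1+\min\{T,q/D\}))$. For losses bounded by $B$ and learning rate $\eta$, it is $O((B/\eta)\ln(2+\min\{T,q/D\}))$. The first bound is a special case of a theorem for every deterministic sensing schedule. We also prove lower bounds for the same update with i.i.d. samples. They match both penalties when $\eta$ is of order $1/L$, where $L$ is the smoothness constant, and $\min\{T,q/D\}$ exceeds a constant multiple of $\ln^2(2q)$. They further show that the convergence theorem of Liang et al. does not hold as stated: a valid logarithmic or better bound requires additional hypotheses.**

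***Index Terms*— Federated learning, over-the-air computation, streaming data, non-convex optimization, lower bounds.**

## I. Introduction

*Federated learning (FL)* at the wireless edge often starts before its training data exist. Devices sense new samples, compute gradients on everything collected so far, and aggregate these gradients over a multiple-access channel. Liang et al. [1] formalized this scheme as *OTA-FL with ISCC (OTA-FL-ISCC)* and based its resource allocation on a convergence bound.

Let $F_t$ be the empirical loss on the $S_t$ samples available in round $t$, of which $D_t$ are new. The quantity studied in [1] is $R_T/T$, where

$$R_T=\sum_{t=1}^{T}\mathbb E\|\nabla F_{t-1}(\mathbf w_{t-1})\|^2. \tag{1}$$

For squared gradient norms bounded by $G$, Theorem 1 of [1] states that

$$R_T\le \frac{2(F_0(\mathbf w_0)-F^*)}{\eta}+2G\Big(1+\sum_{t=2}^T\frac{D_t}{S_{t-1}}\Big)+\text{(aggregation errors)}. \tag{2}$$

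The mean squared aggregation error of each round enters with weight at least one. At a constant sensing rate, the middle term grows as $\ln T$. This paper asks what that term should be.

### A. Related Work

The follow-up [2] treats local updates and heterogeneous data, and states a sensing term involving $D_t^2/S_{t-1}^2$. Neither [1] nor [2] includes a term for the change in loss value caused by new samples. The closest results that do are due to Karbalayghareh, Love, and Brinton [3], [4]. They assume losses with range $B$ and bound each change by $BD_t/S_t$. With one local step and a constant sensing rate, this contributes order $(B/\eta)\ln T$ to $R_T$. Their estimate of this change needs no stationarity, and they also model sensing noise and local steps, which we do not.

Other studies train on fresh batches only [5], track the minimizer of strongly convex cumulative losses [6], or bound the population risk of streaming FL through uniform convergence [7], [8].

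Our upper bound uses the descent argument of [9] and the ideas of loss-dependent and offset chaining bounds [10], [11]. Our lower bound uses Feldman's exponentially large family of separated directions [12]. It also uses the idea of recording the training set in the iterate to steer gradient descent [13]–[15]. Those lower bounds concern population risk for nonsmooth convex losses on a fixed dataset. Here the loss is smooth, and overfitting must recur as data arrive, so that the *training* gradient stays large.

### B. Motivation and Contribution

Under stationary sensing, a new batch raises the training loss, on average, by its weight times the current generalization gap. The gap depends on how far the model has moved, and this distance depends on past gradients. Solving this feedback relation gives the following contributions.

- **Convergence bound:** Under Assumptions 1–3 below, we bound $R_T$ for every deterministic schedule. If $S_t$ grows as $Dt^a$ with $a>1/2$, the sensing penalty is bounded uniformly in $T$.
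- **Matching lower bounds:** For polynomial schedules with $a\neq1/2$, the worst-case penalty of the update has order $\sigma^2\max_{t\le T}t\min\{1,q/S_t\}^2$. This holds for error-free aggregation in the parameter range of Corollary 2, which for $a<1/2$ requires $T$ to be polynomial in $q$.
- **Need for further hypotheses:** Bound (2) fails for a deterministic stream with $q=1$, and for an i.i.d. stream with $q=T$. Thus neither our sensing assumption nor the dependence on $q$ can simply be dropped.

For $S_t=Dt$, the sensing terms compare as follows, up to constants.

| Result | Setting | Sensing term in $R_T$ |
|---|---|---|
| [1] | bounded gradients | $G\ln T$ (false in general) |
| [3], [4] | losses in $[0,B]$ | $(B/\eta)\ln T$ |
| Corollary 1(a) | Assumptions 1–3 | $\sigma^2(1+\min\{T,q/D\})$ |
| Corollary 1(b) | Assumptions 1–3, losses in $[0,B]$ | $(B/\eta)\ln(2+\min\{T,q/D\})$ |

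Section II describes the model. Sections III and IV give the upper and lower bounds, and Section V concludes. Bold letters denote vectors, $x_+=\max\{x,0\}$, and $[m]=\{1,\dots,m\}$. The positive constants $c,C$ may change from line to line. We write $\rho(x)=\int_0^{x_+}\min\{s,1\}\,ds$.

## II. Architecture and System Model

### A. OTA-FL-ISCC Scheme

A server and $N$ devices train $\mathbf w\in\mathbb R^q$ from a fixed point $\mathbf w_0$. In round $t$, the server broadcasts $\mathbf w_{t-1}$ and the devices sense a batch $\mathcal D_t$ of total size $D_t\ge0$. The accumulated dataset $\mathcal S_t$ has size $S_t\ge1$, and device $n$ holds a part $\mathcal S_t^n$ of size $S_t^n$. With sample loss $f$, define

$$F_t(\mathbf w)=\frac1{S_t}\sum_{z\in\mathcal S_t}f(\mathbf w;z),\qquad \alpha_t=\frac{D_t}{S_t}.$$

The local loss $F_t^n$ is the corresponding average over $\mathcal S_t^n$. Following the first-round analysis of [1], we set $F_0=F_1$.

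### B. Sensing Model

The schedule $(S_t)$ is deterministic. It has *growth $(D,a)$*, where $D\ge1$ and $a>0$, if

$$Dt^a\le S_t\le D(t^a+1)\quad\text{for all }t\ge1.$$

The cases $a<1$, $a=1$, and $a>1$ model decreasing, constant, and increasing sample collection. The dataset reaches the model size at about round

$$\tau=(q/D)^{1/a}.$$

### C. Communication Model

With channel gains $h_t^n$, powers $p_t^n$, denoising factor $\lambda_t$, and receiver noise $\mathbf n_t$, the update of [1] is

$$\mathbf w_t=\mathbf w_{t-1}-\eta\big(\nabla F_t(\mathbf w_{t-1})+\mathbf b_t+\boldsymbol\xi_t\big), \tag{3}$$

where

$$\mathbf b_t=\sum_{n=1}^N\frac{S_t^n}{S_t}\Big(\frac{h_t^n\sqrt{p_t^n}}{\sqrt{\lambda_t}}-1\Big)\nabla F_t^n(\mathbf w_{t-1}),\qquad \boldsymbol\xi_t=\frac{\mathbf n_t}{\sqrt{\lambda_t}}.$$

The sequence of gains, powers, denoising factors, and noise vectors is independent of the sample values. The noise $\mathbf n_t$ has mean zero given the earlier noise and all gains, powers, and denoising factors up to round $t$. We assume that

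$$\mathcal E_T=\sum_{t=1}^T\mathbb E\big(\|\mathbf b_t\|^2+L\eta\|\boldsymbol\xi_t\|^2\big)$$

is finite. For $\eta\le1/L$, it is at most the total mean squared aggregation error. Aggregation is *error-free* if $\mathbf b_t=\boldsymbol\xi_t=\mathbf 0$ for all $t$.

## III. Convergence Analysis and Performance Evaluation

### A. Convergence Analysis

*Assumption 1 (Smooth Nonnegative Loss):* Each $f(\cdot\,;z)$ is nonnegative and has an $L$-Lipschitz gradient.

*Assumption 2 (Stationary Sensing):* The samples $z_1,z_2,\dots$ are independent, and $\bar f_i(\mathbf w)=\mathbb Ef(\mathbf w;z_i)$ is finite. The average of $\bar f_i$ over each nonempty batch $\mathcal D_t$ is the same function $F$. We write $\Delta=F(\mathbf w_0)$.

*Assumption 3 (Gradient Deviation):* Almost surely, $\|\nabla f(\mathbf w;z_i)-\nabla\bar f_i(\mathbf w)\|\le\sigma$ for all $i$ and $\mathbf w$.

Assumption 2 holds if each device samples independently from its own distribution and supplies a fixed share of every batch. The distributions of different devices may differ arbitrarily. A pointwise bound $\|\nabla f\|^2\le G$ implies Assumption 3 with $\sigma^2=4G$.

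The first lemma expresses the effect of sensing through the gap $\Gamma_t=\mathbb E[F(\mathbf w_t)-F_t(\mathbf w_t)]$.

*Lemma 1:* Under Assumptions 1–3, if $0<\eta\le1/L$, then for $1\le t\le T$,

$$\mathbb EF_t(\mathbf w_t)+\frac\eta2\sum_{s=1}^t\mathbb E\|\nabla F_s(\mathbf w_{s-1})\|^2\le\Delta+\frac\eta2\mathcal E_t+\sum_{s=1}^{t-1}\alpha_{s+1}\Gamma_s. \tag{4}$$

*Proof:* See Appendix A. □

Because samples are reused, $\Gamma_t$ need not vanish. To bound it, put

$$\kappa_t=\min\{1,q/S_t\},\qquad \psi_t=t\kappa_t^2.$$

*Lemma 2:* Under Assumptions 1–3, let $\mathbf c$ be a random vector independent of the samples, and let $\mathbf w$ be any random vector. If $\mathbb E\|\mathbf w-\mathbf c\|^2\le r^2$, $\mathbb EF(\mathbf c)\le U$, and $\mathbb EF_t(\mathbf w)\le U$, then, with an absolute constant $C$,

$$\mathbb E[F(\mathbf w)-F_t(\mathbf w)]\le C\big(\sqrt{\sigma r\kappa_tU}+\sigma r\kappa_t\big). \tag{5}$$

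*Proof:* See Appendix B. □

Ordinary uniform convergence gives $\sigma r\sqrt{\kappa_t}$. That estimate does not vanish when $r$ grows as $\sqrt t$ and $S_t$ grows as $t$. The right side of (5) does vanish for bounded $U$, and this removes the logarithm. Define

$$\Psi_{m,T}=\Big(\sum_{t=m}^{T-1}\alpha_{t+1}\psi_t^{1/4}\Big)^4+\Big(\sum_{t=m}^{T-1}\alpha_{t+1}\psi_t^{1/2}\Big)^2,\qquad \Psi_T=\Psi_{1,T}+\sum_{t=2}^T\alpha_t^2.$$

**Theorem 1:** Under Assumptions 1–3, for every schedule, $0<\eta\le1/L$, and $0<\delta\le1$,

$$R_T\le\underbrace{(1+\delta)\frac{2\Delta}{\eta}}_{\text{initialization}}+\underbrace{(1+\delta)\,\mathcal E_T}_{\text{communication}}+\underbrace{C\delta^{-3}\sigma^2\Psi_T}_{\text{sensing}}, \tag{6}$$

where $C$ is an absolute constant. If also $f\le B$, then for every $m\in[T]$,

$$R_T\le\frac{4B}{\eta}\Big(1+\ln\frac{S_m}{S_1}\Big)+2\mathcal E_T+C\sigma^2\Big(\Psi_{m,T}+\sum_{t=2}^T\alpha_t^2\Big). \tag{7}$$

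*Proof:* See Appendix C. □

If no samples arrive after the first round, then $\Psi_T=0$. Letting $\delta\to0$ then recovers the classical bound $2\Delta/\eta+\mathcal E_T$.

### B. Performance Metric and Scalability

The metric $\Psi_T$ depends only on the schedule and the model size, so it can be evaluated before training. It simplifies for polynomial schedules.

*Corollary 1:* In Theorem 1, let the schedule have growth $(D,a)$. The constants below depend only on $a$.

(a) The metric satisfies

$$\Psi_T\le C\cdot\begin{cases}1+\min\{T,\tau\},&a>1/2,\\ 1+\min\{T,\tau\}\ln^4(2T),&a=1/2,\\ 1+T\kappa_T^2,&a<1/2.\end{cases}$$

(b) If $a>1/2$ and $f\le B$, then

$$R_T\le2\mathcal E_T+\frac{CB}{\eta}\ln\big(2+\min\{T,\tau\}\big).$$

*Proof:* See Appendix C. □

For $a>1/2$ and error-free aggregation, $\sup_TR_T$ is finite. The average squared gradient norm is therefore $O(1/T)$, and $\nabla F_t(\mathbf w_t)\to\mathbf 0$ almost surely.

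For a noisy channel, take $S_t=Dt$, $\mathbf b_t=\mathbf 0$, and $\mathbb E\|\boldsymbol\xi_t\|^2\le\sigma_c^2$. The choice $\eta=\min\{1/L,\sqrt{\Delta/(L\sigma_c^2T)}\}$ gives

$$\frac{R_T}{T}=O\bigg(\sqrt{\frac{L\Delta\sigma_c^2}{T}}+\frac{L\Delta+\sigma^2(1+q/D)}{T}\bigg).$$

There is no noise floor, and sensing affects only the $1/T$ term.

## IV. Lower Bounds and Tightness

### A. Arbitrary Streams

Inequality (50) in [1] applies smoothness to $F_t(\mathbf w_t)-F_{t-1}(\mathbf w_{t-1})$, which involves two different functions. The next example shows that the conclusion itself fails.

*Proposition 1:* Let $q=1$, $S_t=t$, $w_0=0$, and $0<\eta\le1$, with error-free aggregation. There are nonnegative $13$-smooth losses $f_1,f_2,\dots$ with $|f_i'|\le3$ and $f_i(0)\le5$ such that $R_T\ge T/4$ for all $T$.

*Proof:* Let $c_i=\eta(i-1)/2$ and

$$f_i(w)=\rho\big(4c_i+3-w-4\rho(c_i-w)\big).$$

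The regularity claims hold because $\rho'$ is $1$-Lipschitz with values in $[0,1]$, and $\rho(x)\ge x-1/2$.

Suppose that $\eta(t-1)/2\le w_{t-1}\le\eta(t-1)$, as is true for $t=1$. For $i\le t$, we have $w_{t-1}\ge c_i$, so $f_i'(w_{t-1})\in[-1,0]$. If also $i\ge(t-1)/2$, then $w_{t-1}\le2\eta i\le4c_i+2$, so $f_i'(w_{t-1})=-1$. Hence both $F_t'(w_{t-1})$ and $F_{t-1}'(w_{t-1})$ lie in $[-1,-1/2]$. This continues the induction and proves the claim. □

For $\eta=1/26$, (2) would instead give $R_T=O(\ln T)$.

### B. Independent and Identically Distributed Streams

**Theorem 2:** Fix $a>0$ and $\omega\ge1$. There are $c,C_0>0$, depending only on $a$ and $\omega$, with the following property. Let the schedule have growth $(D,a)$, let $0<\eta\le1/L$, and suppose that

$$T\le q^\omega,\qquad \eta LT\kappa_T\ge C_0\ln^2(2q). \tag{8}$$

Then there are instances with i.i.d. samples, error-free aggregation, and Assumption 1 as follows.

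(a) For each $\sigma>0$, there is one with $\|\nabla f\|\le\sigma/2$, $f(\mathbf w_0;z)\le\sigma^2/L$, and

$$R_T\ge c\,\sigma^2T\kappa_T^2.$$

(b) For each $B>0$, there is one with $0\le f\le B$ and

$$R_T\ge c\,\frac{B\kappa_T}{\eta}\ln(\eta LT\kappa_T).$$

*Proof:* See Appendix D. □

Taking $S_t=t$, $q=T$, and $\eta=1/(2L)$ in (a) gives $R_T\ge c\sigma^2T$ for large $T$. Thus (2) fails even for i.i.d. data.

*Corollary 2:* Consider (3) with error-free aggregation, $0<\eta\le1/L$, and growth $(D,a)$. For $\Delta\ge\sigma^2/L$, let $R_T^\star$ be the supremum of $R_T$ under Assumptions 1–3 with $F(\mathbf w_0)\le\Delta$. The constants below depend only on $a$, and in (c) also on $\omega$.

(a) If $a>1/2$ and $\eta L\min\{T,\tau\}\ge C\ln^2(2q)$, then

$$R_T^\star=\Theta\big(\Delta/\eta+\sigma^2\min\{T,\tau\}\big).$$

(b) If, in addition to the conditions of (a), $\eta L\ge\min\{T,\tau\}^{-1/2}$, then the supremum of $R_T$ under Assumptions 1 and 2 with $f\le B$ is $\Theta((B/\eta)\ln\min\{T,\tau\})$.

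(c) If $a<1/2$ and (8) holds, then $R_T^\star=\Theta(\Delta/\eta+\sigma^2T\kappa_T^2)$.

*Proof:* The upper bounds follow from Corollary 1, since $\sigma^2\le\Delta/\eta$. In (b), Assumption 3 is automatic, as noted in Appendix C.

For the sensing terms in (a) and (b), apply Theorem 2 at $T'=\lfloor\min\{T,\tau\}\rfloor$. Here $T'\le q^2$, $\kappa_{T'}\ge1/2$, and $R_T\ge R_{T'}$. For (c), apply it at $T$.

For the initialization term, let $g^2=\Delta/(2\eta T)$ and give every sample the loss $(g^2/L)\rho(1+\eta LT-Lw/g)$ in one coordinate $w$, starting at $0$. Since $\eta LT\ge1$, its initial value is at most $\Delta$. Its slope is $-g$ for $T$ rounds, so $R_T=\Delta/(2\eta)$. □

## V. Conclusion

Under Assumptions 1–3 and constant-rate sensing, the sensing penalty of OTA-FL-ISCC stops growing, up to constants, once the dataset is as large as the model. Its order is tight in the range of Corollary 2. The lower bounds concern the constant-step update (3) and do not exclude better algorithms. The exact logarithmic factor at $a=1/2$ remains open, as does tightness for $a<1/2$ when $T$ is superpolynomial in $q$.

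## Appendix A: Proof of Lemma 1

The function $F$ is $L$-smooth and $\|\nabla F_t-\nabla F\|\le\sigma$. By induction the iterates are square integrable, so all expectations below are finite.

Write $\mathbf g=\nabla F_t(\mathbf w_{t-1})$. Smoothness of $F_t$ and the zero conditional mean of $\boldsymbol\xi_t$ give

$$\begin{aligned}\mathbb E[F_t(\mathbf w_t)-F_t(\mathbf w_{t-1})]&\le\mathbb E\Big[-\eta\langle\mathbf g,\mathbf g+\mathbf b_t\rangle+\frac{L\eta^2}{2}\big(\|\mathbf g+\mathbf b_t\|^2+\|\boldsymbol\xi_t\|^2\big)\Big]\\&\le\frac\eta2\,\mathbb E\big[-\|\mathbf g\|^2+\|\mathbf b_t\|^2+L\eta\|\boldsymbol\xi_t\|^2\big],\end{aligned}$$

where the last step uses $L\eta\le1$. The batch $\mathcal D_t$ is independent of $\mathbf w_{t-1}$. Hence, for $t\ge2$,

$$\mathbb EF_t(\mathbf w_{t-1})=\mathbb EF_{t-1}(\mathbf w_{t-1})+\alpha_t\Gamma_{t-1}.$$

Summing and using $\mathbb EF_1(\mathbf w_0)=\Delta$ proves (4). □

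## Appendix B: Proof of Lemma 2

Let $S=S_t$, $\Phi=F-F_t$, and $\Gamma=\mathbb E\Phi(\mathbf w)$. The function $\Phi$ is $\sigma$-Lipschitz and $\mathbb E\Phi(\mathbf c)=0$, so $\Gamma\le\sigma r$. We may therefore assume $q<S$, $\sigma r>0$, and $\Gamma>0$.

*1) One increment:* Fix $\mathbf u,\mathbf v$ with $\|\mathbf u-\mathbf v\|\le d$. Let $X_i$ be $f(\mathbf v;z_i)-f(\mathbf u;z_i)$ minus its mean. Then $\sum_{i\le S}X_i=S(\Phi(\mathbf u)-\Phi(\mathbf v))$ and $|X_i|\le\sigma d$. Nonnegativity of $f$ gives

$$\mathbb EX_i^2=\mathbb E\big[X_i(f(\mathbf v;z_i)-f(\mathbf u;z_i))\big]\le\sigma d\big(\bar f_i(\mathbf u)+\bar f_i(\mathbf v)\big).$$

For $0<\mu\le1$, apply $e^y\le1+y+y^2$ to $y=\mu X_i/(\sigma d)\in[-1,1]$. Independence and Markov's inequality yield

$$\Pr\Big[\Phi(\mathbf u)-\Phi(\mathbf v)>\mu\big(F(\mathbf u)+F(\mathbf v)\big)+\frac{\sigma dx}{\mu S}\Big]\le e^{-x}. \tag{9}$$

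*2) Chaining:* For each integer $i$, fix and enumerate a maximal $2^ir$-separated subset of $\mathbb R^q$. The closed balls of radius $2^ir$ around its points cover $\mathbb R^q$. Choose a minimizer of $F$ in each ball, and let $\Pi_i\mathbf u$ be the chosen point of the first ball containing $\mathbf u$. Then

$$\|\Pi_i\mathbf u-\mathbf u\|\le2^{i+1}r,\qquad F(\Pi_i\mathbf u)\le F(\mathbf u).$$

Condition on $\mathbf c$. For an integer $k\ge0$ and $\|\mathbf u-\mathbf c\|\le r_k:=2^kr$, set $\mathbf u_0=\mathbf c$ and $\mathbf u_j=\Pi_{k-2j}\mathbf u$ for $j\ge1$. Then $\mathbf u_j\to\mathbf u$ and $\|\mathbf u_j-\mathbf u_{j-1}\|\le10r_k4^{-j}$.

By volume comparison, $\mathbf u_j$ takes at most $(3+2\cdot4^j)^q\le11^{jq}$ values. There are thus at most $e^{4.8jq}$ pairs $(\mathbf u_j,\mathbf u_{j-1})$ for each $(j,k)$.

Fix $0<\theta\le1/3$. Apply (9) to every pair, with $\mu=\theta2^{-j}$ and with $6jq+k+x$ in place of $x$. The total failure probability is at most

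$$e^{-x}\sum_{j\ge1}e^{-1.2j}\sum_{k\ge0}e^{-k}\le e^{-x}.$$

Let $Z$ be the least $x\ge0$ for which no pair fails. Then $\Pr[Z>x]\le e^{-x}$, so $\mathbb EZ^2\le2$. Summing over $j$ gives, for all $k$ and all $\|\mathbf u-\mathbf c\|\le r_k$,

$$\Phi(\mathbf u)-\Phi(\mathbf c)\le\theta\Big(\frac32F(\mathbf u)+\frac12F(\mathbf c)\Big)+\frac{10\sigma r_k}{\theta S}(12q+k+Z). \tag{10}$$

*3) Expectation:* Take $\mathbf u=\mathbf w$ and the least admissible $k$. Then $r_k^2\le r^2+4\|\mathbf w-\mathbf c\|^2$, so $\mathbb Er_k^2\le5r^2$. Also $k\le r_k/(2r)$. By the Cauchy–Schwarz inequality,

$$\mathbb E[r_k(12q+k+Z)]\le\big(12\sqrt5\,q+\tfrac52+\sqrt{10}\big)r\le33qr.$$

Take expectations in (10) and use $\mathbb EF(\mathbf w)\le\Gamma+U$. Since $3\theta/2\le1/2$,

$$\Gamma\le4\theta U+660\,\sigma r\kappa_t/\theta.$$

The choice $\theta=\min\{1/3,\sqrt{\sigma r\kappa_t/U}\}$, with $\theta=1/3$ if $U=0$, proves (5). □

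## Appendix C: Proofs of Theorem 1 and Corollary 1

### A. Theorem 1

Define the finite quantities

$$U=\Delta+\frac\eta2\mathcal E_T+\sum_{t=1}^{T-1}\alpha_{t+1}(\Gamma_t)_+,\qquad\widehat R=\sum_{t=1}^T\mathbb E\|\nabla F_t(\mathbf w_{t-1})\|^2.$$

Lemma 1 and nonnegativity give $\mathbb EF_t(\mathbf w_t)\le U$ for $t\le T$, and $\widehat R\le2U/\eta$.

The point $\mathbf c_t=\mathbf w_0-\eta\sum_{s\le t}\boldsymbol\xi_s$ is independent of the samples. The $\boldsymbol\xi_s$ are centered and orthogonal, so smoothness gives

$$\mathbb EF(\mathbf c_t)\le\Delta+\frac{L\eta^2}{2}\sum_{s\le t}\mathbb E\|\boldsymbol\xi_s\|^2\le U.$$

By (3) and the Cauchy–Schwarz inequality,

$$\mathbb E\|\mathbf w_t-\mathbf c_t\|^2\le2\eta^2t(\widehat R+\mathcal E_T)\le8\eta tU.$$

Lemma 2 now yields

$$\Gamma_t\le C\big[(\eta\sigma^2\psi_t)^{1/4}U^{3/4}+(\eta\sigma^2\psi_t)^{1/2}U^{1/2}\big].$$

Put $Y=\eta\sigma^2\Psi_{m,T}$. Summing and applying Young's inequality,

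$$\sum_{t=m}^{T-1}\alpha_{t+1}(\Gamma_t)_+\le C\big(Y^{1/4}U^{3/4}+Y^{1/2}U^{1/2}\big)\le\frac\delta4U+C\delta^{-3}Y.$$

Since $(1-\delta/4)^{-1}\le1+\delta/3$, it follows that

$$\widehat R\le\Big(1+\frac\delta3\Big)\Big(\frac{2\Delta}\eta+\mathcal E_T+\frac2\eta\sum_{t<m}\alpha_{t+1}(\Gamma_t)_+\Big)+C\delta^{-3}\sigma^2\Psi_{m,T}. \tag{11}$$

Assumptions 2 and 3 give $\|\nabla F_t-\nabla F_{t-1}\|\le2\sigma\alpha_t$ for $t\ge2$. Hence

$$R_T\le\Big(1+\frac\delta3\Big)\widehat R+\frac{16\sigma^2}{\delta}\sum_{t=2}^T\alpha_t^2. \tag{12}$$

As $(1+\delta/3)^2\le1+\delta$, taking $m=1$ proves (6).

For (7), take $\delta=1$ in (11) and (12). Use $\Delta\le B$, $\Gamma_t\le B$, and $\alpha_{t+1}\le\ln(S_{t+1}/S_t)$. □

### B. Corollary 1

On each block $2^i\le t<2^{i+1}$, the sum of $\alpha_{t+1}$ is at most $(a+1)\ln2$. Moreover,

$$\alpha_t\le1-(1-1/t)^a+t^{-a}\le Ct^{-\min\{a,1\}}.$$

These two facts give $\sum_t\alpha_t^2\le C$.

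Let $\bar\psi_t=\min\{t,\tau^{2a}t^{1-2a}\}$, so that $\psi_t\le\bar\psi_t\le4\psi_t$. If $a>1/2$, its values on successive blocks increase geometrically up to $\tau$ and then decrease geometrically. If $a<1/2$, they increase geometrically throughout. In both cases,

$$\Psi_{m,T}\le C\max_{m\le t\le T}\bar\psi_t.$$

If $a=1/2$, there are $O(\ln(2T))$ blocks, and $\bar\psi_t\le\min\{T,\tau\}$. This proves (a).

For (b), a nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$. Assumption 3 therefore holds with $\sigma^2=8LB\le8B/\eta$. Apply (7) with

$$m=\min\big\{T,\lceil(1+\tau)^{2a/(2a-1)}\rceil\big\}.$$

Either $m=T$ and $\Psi_{m,T}=0$, or $\bar\psi_t\le1$ for all $t\ge m$ and $\Psi_{m,T}\le C$. Finally, $\ln(S_m/S_1)\le C\ln(2+\min\{T,\tau\})$. □

## Appendix D: Proof of Theorem 2

The construction has $K$ stages. In each stage, the iterate records the samples seen so far and then descends a ramp selected by that record. In part (a), the ramp raises the loss of unseen samples, which allows a longer descent in the next stage. In part (b), their loss stays level.

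All constants depend only on $a$ and $\omega$. Put $X=\eta LT\kappa_T$. Then $C_0\ln^2(2q)\le X\le T\le q^\omega$, and $C_0$ will be taken sufficiently large.

### A. Parameters

Fix integers $M\ge4$ and $H\ge\max\{2,2a\omega\}$ with $(M/2)^a\ge8$. Set

$$C_1=50M^{2H},\qquad\gamma=\frac{\eta L}{C_1},\qquad p=\frac{\kappa_T}{500},\qquad\nu=\frac1{8M^H}.$$

Let $K$ be the largest integer with $M^{HK}\le\epsilon X$, where the constant $\epsilon\le1$ is chosen in Part E. For large $C_0$, we have $K\ge1$, $K\ge c\ln X$, and $M^K\le X^{1/H}\le\sqrt X$.

For $k\in[K]$, let $T_k=\lfloor T/M^K\rfloor M^{k-1}$. The intervals $[T_k,2T_k]$ are disjoint and lie in $[1,T]$. On each of them, $S_t$ grows by a factor of at most $2^{a+1}$.

Fix $J$ with $(1+\nu)^J\ge2^{a+1}$ and consider $J$ consecutive subintervals of length $\lfloor T_k/J\rfloor$. One of them, $[t_k,t_k']$, satisfies

$$S_{t_k'}\le(1+\nu)S_{t_k},\qquad t_k'-t_k\ge c_1TM^{k-K}, \tag{13}$$

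where $c_1$ does not depend on $\epsilon$. Put $t_0=0$ and $n_k=pS_{t_k}$. The choice of $M$ gives $n_{k+1}\ge4n_k$. Since $M^{aK}\le T^{a/H}\le\sqrt{\min\{q,S_T\}}$,

$$n_1\ge c\min\{q,S_T\}M^{-aK}\ge c\sqrt{\min\{q,S_T\}}.$$

As $q\ge X^{1/\omega}$ and $S_T\ge X^a$, we can make $n_1$ exceed any constant by increasing $C_0$.

Let $m_k=\lceil32\cdot2^{K-k}n_k\rceil$. Then $\sum_km_k\le66n_K$, so $1+7\sum_km_k\le500pS_T\le q$. We can therefore allocate within $\mathbf w$ a clock $v\in\mathbb R$, memories $\mathbf x_k\in\mathbb R^{m_k}$, and blocks $\mathbf y_k\in\mathbb R^{6m_k}$. Set $\mathbf w_0=\mathbf 0$.

A sample is $z=(e,j_1,\dots,j_K)$ with independent entries, where $e$ is Bernoulli$(p)$ and $j_k$ is uniform on $[m_k]$. It is *active* if $e=1$.

### B. Ramps

For each $k$, choose unit vectors $\mathbf c_A\in\mathbb R^{6m_k}$, indexed by the nonempty $A\subseteq[m_k]$, with pairwise inner products at most $1/2$. They can be chosen greedily among normalized sign vectors. Indeed, by Hoeffding's inequality, each choice excludes a fraction at most $e^{-3m_k/4}<2^{-m_k}$.

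Let $s_A(\mathbf y)=8\langle\mathbf c_A,\mathbf y\rangle-7\|\mathbf y\|$. The open convex cones $\{s_A>0\}$ are disjoint, because $\|\mathbf c_A+\mathbf c_{A'}\|\le\sqrt3<7/4$. Inside its cone, $s_A$ satisfies

$$s_A\le\|\mathbf y\|,\qquad\|\nabla s_A\|^2\le15,\qquad\|\nabla^2s_A\|\le7/\|\mathbf y\|. \tag{14}$$

At $\mathbf y=s\mathbf c_A$ with $s>0$, we have $s_A=s$ and $\nabla s_A=\mathbf c_A$.

Take $u=M^H-1$ for part (a) and $u=0$ for part (b). Put $\ell_k=(1+u)^{k-1}$, $\beta_k=2^{k-K}$, and

$$g_k(s)=\int_0^{s_+}\big(\min\{x,\ \beta_k,\ \ell_k/\beta_k+\beta_k-x\}\big)_+\,dx.$$

This ramp rises from $0$ to $\ell_k$ and is constant beyond $\ell_k/\beta_k+\beta_k$. Let $\iota(j,A)=-1$ if $j\in A$, and $\iota(j,A)=u$ otherwise. Define

$$W(\mathbf w;z)=2+\sum_{k=1}^K\ \sum_{\emptyset\ne A\subseteq[m_k]}\iota(j_k,A)\,g_k(s_A(\mathbf y_k)).$$

Each $g_k\circ s_A$ has a continuous gradient that vanishes outside its cone. By (14) and $g_k'(s)\le s_+$, this gradient is $22$-Lipschitz. The cones are disjoint, the blocks are orthogonal, and $\sum_k\beta_k^2\le4/3$. Hence

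$$\|\nabla W\|^2\le20M^{2H},\qquad\nabla W\text{ is }22M^H\text{-Lipschitz}. \tag{15}$$

### C. Clock and Memory

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and $0$ outside $(-1/2,1/2)$. Define

$$\mathbf d_k(\mathbf x)=\sum_{\emptyset\ne A\subseteq[m_k]}\mathbf c_A\prod_{j\in A}(1-\chi(x_j))\prod_{j\notin A}\chi(x_j).$$

Near an integer vector with support $A$, this map is constant. Its value is $\mathbf c_A$, or $\mathbf 0$ if $A$ is empty. It is a convex combination of vectors of norm at most one and is affine in each $\chi(x_j)$. Its partial derivatives of order at most two are therefore bounded by an absolute constant.

Let $P=qTS_T/\gamma$. For large $X$, we have $S_T\le q/\kappa_T\le qT$ and $1/\gamma\le T$, so $T\le P\le q^{2+3\omega}$. Set

$$\delta_0=P^{-2},\qquad\delta_1=P^{-7},\qquad\delta_2=P^{-18},\qquad\zeta_k=\gamma\delta_1/S_{t_k},$$

and

$$V=-\delta_0v-\delta_1e\sum_k\chi\Big(\frac{v}{\gamma\delta_0}-t_k+1\Big)x_{k,j_k}-\delta_2\sum_k\big\langle\mathbf y_k,\mathbf d_k(\mathbf x_k/\zeta_k)\big\rangle.$$

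On $\|\mathbf w\|\le2T$, the values, gradients, and Hessians of these three terms are bounded by constant multiples of

$$\delta_0T,\qquad\delta_1T(\gamma\delta_0)^{-2},\qquad\delta_2q^3TS_T^2(\gamma\delta_1)^{-2},$$

respectively. Each of these is at most $1/P$. For large $C_0$, the function $\chi(\|\mathbf w\|^2/(4T^2))V$ thus has value, gradient, and Hessian bounded by one everywhere. Define

$$\tilde f(\mathbf w;z)=e\,\rho(W(\mathbf w;z))+1+\chi\big(\|\mathbf w\|^2/(4T^2)\big)V(\mathbf w;z).$$

This loss is nonnegative, and $\tilde f(\mathbf 0;z)\le5/2$. By (15), it is $C_1$-Lipschitz and $C_1$-smooth. If $u=0$, then $\tilde f\le7/2$.

We run (3) on $\tilde f$ with step $\gamma$, and write $\tilde F_t$ for its empirical losses. Since $\gamma C_1\le1$, we have $\|\mathbf w_t\|\le T$ for $t\le T$, so the cutoff does not affect the iterates.

### D. A Likely Event

Let $A_k$ be the set of values $j_k$ of the active samples in $\mathcal S_{t_k}$. Call a sample *$k$-good* if it is active, arrives in $(t_{k-1},t_k]$, and has $j_i\notin A_i$ for all $i<k$. Consider the event that, for every $k$:

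1. $\mathcal S_{t_k}$ contains at most $2n_k$ active samples.
2. At most $2\nu n_k$ active samples arrive in $(t_k,t_k']$.
3. At least $n_k/2$ samples are $k$-good.

By Chebyshev's inequality, the first two conditions fail with probabilities at most $1/n_k$ and $1/(\nu n_k)$.

Condition on the samples up to round $t_{k-1}$, and suppose the first condition holds at all earlier stages. Then $\sum_{i<k}|A_i|/m_i\le1/16$. The number of $k$-good samples is binomial, with mean at least $\frac34\cdot\frac{15}{16}n_k>0.7n_k$ and variance at most $n_k$. The third condition then fails with probability at most $25/n_k$.

The total failure probability is at most $C/n_1\le1/2$. From now on, assume that the event holds.

### E. Trajectory

The function $\chi$ is locally constant at the integers, and $\mathbf d_k$ is locally constant at integer vectors. Induction on $t$ therefore gives the following exact description.

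- The clock equals $\gamma\delta_0t$ after round $t$.
- The memory $\mathbf x_k$ changes only in round $t_k$. From then on, $\mathbf x_k/\zeta_k$ is the vector of counts of $j_k$ among the active samples of $\mathcal S_{t_k}$. Its support is $A_k$.
- The block $\mathbf y_k$ is zero through round $t_k$. In every later round, $V$ contributes $\delta_2\mathbf c_{A_k}$ to its negative gradient.

We prove by induction on $k$ that $\mathbf y_k$ moves outward along $\mathbf c_{A_k}$ and reaches the end of its ramp by round $t_k'$. It then remains beyond the end, because only the outward force $\delta_2\mathbf c_{A_k}$ acts there.

During $[t_k,t_k']$, the earlier blocks have passed their ramps and the later blocks are zero. At $\mathbf y_k=s\mathbf c_{A_k}$ with $s\ge0$, a $k$-good sample has

$$W=2+u\sum_{i<k}\ell_i-g_k(s)=1+\ell_k-g_k(s)\ge1,$$

so $\rho'(W)=1$. For every $t\in[t_k,t_k']$, at such a point,

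$$-\nabla_{\mathbf y_k}\tilde F_t=\big(\varphi\,g_k'(s)+\delta_2\big)\mathbf c_{A_k},\qquad\varphi=-\frac1{S_t}\sum_{z\in\mathcal S_t}e\,\rho'(W)\,\iota(j_k,A_k). \tag{16}$$

An active sample in $\mathcal S_{t_k}$ contributes a number in $[0,1]$ to $S_t\varphi$, and a $k$-good sample contributes exactly $1$. A later active sample contributes a number in $[-u,1]$. Thus

$$\frac p5\le\frac{n_k/2-2u\nu n_k}{(1+\nu)S_{t_k}}\le\varphi\le3p. \tag{17}$$

The block therefore stays on its ray, and $s$ increases by $\gamma(\varphi g_k'(s)+\delta_2)$ per round. The first step gives $s=\gamma\delta_2$, after which the motion has three phases.

- While $s\le\beta_k$, each step multiplies $s$ by at least $1+\gamma p/5$.
- While $\beta_k\le s\le\ell_k/\beta_k$, each step adds at least $\gamma p\beta_k/5$.
- Afterwards, each step multiplies the distance to the end of the ramp by at most $1-\gamma p/5$. Once this distance is at most $\gamma\delta_2$, one more step suffices.

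Since $M\ge4$ and $H\ge2$,

$$\ell_k/\beta_k^2\le4^{K-k}M^{Hk}\le\epsilon XM^{k-K}.$$

Also $\gamma p=X/(500C_1T)$ and $M^{k-K}\ge X^{-1/2}$. The three phases therefore need at most

$$\frac{C(\ell_k/\beta_k^2+\ln P)}{\gamma p}\le C_2TM^{k-K}\Big(\epsilon+\frac{\ln(2q)}{\sqrt X}\Big)$$

rounds, where $C_2$ does not depend on $\epsilon$. Choose $\epsilon\le c_1/(2C_2)$ and then $C_0$ large. By (13), the ramp is crossed by round $t_k'$, which completes the induction.

### F. Accumulated Gradients

For large $X$, both $p$ and $\beta_k$ are at least $1/T$, so $\delta_2\le p\beta_k$. By (17), each step of stage $k$ increases $s$ by at most $4\gamma p\beta_k$. Hence at least $\ell_k/(8\gamma p\beta_k^2)$ iterates $\mathbf w_t$ with $t_k\le t<t_k'$ satisfy

$$\beta_k/2\le s\le\ell_k/\beta_k+\beta_k/2.$$

At each of them, $g_k'(s)\ge\beta_k/2$, so (16) gives $\|\nabla\tilde F_t(\mathbf w_t)\|\ge p\beta_k/10$. The stages are disjoint, and the event has probability at least $1/2$. Therefore

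$$\sum_{t=1}^{T-1}\mathbb E\|\nabla\tilde F_t(\mathbf w_t)\|^2\ge\frac{p}{1600\gamma}\sum_{k=1}^K\ell_k.$$

Finally, for $\varsigma>0$, set

$$f(\mathbf w;z)=\frac{\varsigma^2}{C_1L}\,\tilde f(L\mathbf w/\varsigma;z).$$

This loss is nonnegative, $L$-smooth, and $\varsigma$-Lipschitz. Update (3) on $f$ with step $\eta$ is a rescaling of the update on $\tilde f$ with step $\gamma$. Consequently,

$$R_T\ge\frac{c\,\varsigma^2\kappa_T}{\eta L}\sum_{k=1}^K\ell_k.$$

For (a), take $\varsigma=\sigma/2$. Then $f(\mathbf 0;z)\le\sigma^2/L$ and $\ell_K=M^{H(K-1)}\ge cX$, which gives $R_T\ge c\sigma^2T\kappa_T^2$.

For (b), take $\varsigma^2=LB$. Then $f\le B$ and $\sum_k\ell_k=K\ge c\ln X$, which gives the stated bound. □

## References

[1] Y. Liang, Q. Chen, G. Zhu, H. Jiang, Y. C. Eldar, and S. Cui, "Communication-and-energy efficient over-the-air federated learning," *IEEE Trans. Wireless Commun.*, doi: 10.1109/TWC.2024.3501297.

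[2] Y. Liang, Q. Chen, and H. Jiang, "Federated learning with integrated sensing, communication, and computation: Frameworks and performance analysis," 2024, *arXiv:2409.11240*.

[3] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Distributed edge learning under imperfect data sensing," 2026, *arXiv:2607.18649*.

[4] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Learning OTA: A unified framework for edge sensing, computation, and communication," 2026, *arXiv:2610.04718*.

[5] D. Wen et al., "Integrated sensing, communication, and computation for over-the-air federated edge learning," 2025, *arXiv:2508.15185*.

[6] M. F. Ul Abrar, N. Michelusi, and E. G. Larsson, "Time-varying optimization for streaming data via temporal weighting," 2025, *arXiv:2510.13052*.

[7] O. Marfoq, G. Neglia, L. Kameni, and R. Vidal, "Federated learning for data streams," 2023, *arXiv:2301.01542*.

[8] Z. Zhao and B. Liang, "Adaptive data admission and retention for streaming federated learning," 2026, *arXiv:2607.23987*.

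[9] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, pp. 2341–2368, 2013.

[10] N. Srebro, K. Sridharan, and A. Tewari, "Optimistic rates for learning with a smooth loss," 2010, *arXiv:1009.3896*.

[11] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," 2015, *arXiv:1502.06134*.

[12] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," in *Proc. Adv. Neural Inf. Process. Syst.*, 2016.

[13] I. Amir, T. Koren, and R. Livni, "SGD generalizes better than GD (and regularization doesn't help)," 2021, *arXiv:2102.01117*.

[14] M. Schliserman, U. Sherman, and T. Koren, "The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization," 2024, *arXiv:2401.12058*.

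[15] R. Livni, "The sample complexity of gradient descent in stochastic convex optimization," 2024, *arXiv:2404.04931*.
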